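\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Hypergraph Spectra from Clique Expansions: Minimax Theorems, Cheeger Inequalities and Approximation Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
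\maketitle

\begin{abstract}
The $p$-Laplacian of a hypergraph is a nonlinear operator whose $k$-th eigenvalue is defined by a topological minimax. Replacing the hypergraph by a graph can distort its energy by a factor of order $\zeta$, the size of the largest hyperedge. We prove that every eigenvalue is nevertheless close to the corresponding eigenvalue of a weighted clique expansion. For $p=2$ the factor is at most $11\ln\zeta$, and this order is optimal for every $k\ge2$. For every fixed $p\ge 1$ it is polylogarithmic in the number of vertices. We also give a polynomial-time algorithm that approximates the $k$-th eigenvalue within a factor polylogarithmic in the size of the hypergraph and the range of its vertex weights. None of these factors depends on $k$, and there is no loss in the index. This solves the problem of approximating higher eigenvalues, posed by Li and Milenkovic, for homogeneous hypergraphs and, when $p=1$, for all cardinality-based submodular hypergraphs. It also yields a higher-order Cheeger inequality with no dependence on $k$.
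\end{abstract}

\section{Introduction}

There are two standard ways to do spectral clustering on a hypergraph. The first replaces each hyperedge by a weighted clique and uses the Laplacian of the resulting graph~\cite{zhou}. This is a linear operator, so its whole spectrum is easy to compute. The price is distortion: no graph approximates the cuts of a hyperedge of size $\zeta$ within a factor $o(\zeta)$. The second way keeps the hyperedges and works with a nonlinear Laplacian~\cite{hein,louis,cltz,lm,yoshida}. It represents all cuts exactly, but its spectrum is hard to access.

Li and Milenkovic~\cite{lm} supplied the second approach with a full sequence of eigenvalues $\lambda_1^{(p)}\le\dots\le\lambda_N^{(p)}$, for every $p\geq1$ and for general submodular cut weights. The number $\lambda_k^{(p)}$ is the least level at which a sublevel set of the Rayleigh quotient has Krasnoselski genus at least $k$. For $k=2$ this is an ordinary minimization problem. On homogeneous hypergraphs, $\lambda_2^{(2)}$ can be approximated within $O(\log\zeta)$~\cite{louis,cltz} and $\lambda_2^{(1)}$ within $O(\sqrt{\log N})$~\cite{louismak,cot}. For larger $k$ the definition quantifies over all odd continuous maps, and Li and Milenkovic left the approximation of $\lambda_k^{(p)}$ as an open problem~\cite[Section 4]{lm}. Behind this problem lies a more basic question: how much does the nonlinear spectrum see that clique expansions cannot?

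We show that it sees at most a polylogarithmic factor more, provided that the clique weights may depend on the whole hypergraph. There are three main results.

First, we prove minimax theorems. Let $\sigma_k^{(p)}$ be the largest $k$-th eigenvalue of a graph obtained by distributing the weight of each hyperedge among its pairs. For every homogeneous hypergraph and every $k$,
\[
\sigma_k^{(2)}\le\lambda_k^{(2)}\le 11\ln\zeta\cdot\sigma_k^{(2)},
\qquad
\sigma_k^{(p)}\le\lambda_k^{(p)}\le C_p(\ln N)^{\max\{1,p/2\}}\,\sigma_k^{(p)} .
\]
The order $\ln\zeta$ is optimal. The first pair of inequalities also provides a linear Fourier basis that compresses hypergraph signals almost as well as any continuous nonlinear encoder.

Second, we identify the combinatorial quantity that $\lambda_k^{(1)}$ measures. On hypergraphs the $k$-way Cheeger constant can exceed $\lambda_k^{(1)}$ by a factor of order $k$. We show that, up to a polylogarithmic factor, $\lambda_k^{(1)}$ is the largest $\phi$ for which there are $k-1$ disjoint \emph{cores} such that every set of expansion less than $\phi$ contains more than half of some core.

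Third, we give a randomized polynomial-time algorithm that takes $k$ as part of its input and approximates $\lambda_k^{(p)}$ within a polylogarithmic factor. It returns a clique expansion that certifies the estimate and, for $p=1$, a family of cores. The minimax theorems do not suffice for this, because the $k$-th eigenvalue is not a concave function of the edge weights, even for $p=2$.

For $p=1$ the results hold for all cardinality-based submodular weights. Section~\ref{sec:examples} shows that some restriction on the weights is necessary.

\subsection{Other related works and applications}

The numbers $\sigma_k^{(2)}$ are the \emph{reweighted eigenvalues} of Lau, Tung and Wang~\cite{ltw}. Building on~\cite{klt}, they proposed these as an alternative to the nonlinear theory. For $k=2$, the comparison between $\sigma_2^{(2)}$ and $\lambda_2^{(2)}$ follows from semidefinite duality and the Gaussian rounding of~\cite{louis,cltz}. To our knowledge, the comparisons available for general $k$ lose a power of $k$ or of $\zeta$. Chan, Louis, Tang and Zhang~\cite{cltz} approximate a different sequence, the procedural minimizers. For $k\ge3$ these depend on earlier choices and need not be eigenvectors. They also show that, under the small-set expansion hypothesis, a factor of order $\log\zeta$ is unavoidable for polynomial-time algorithms already at $k=p=2$.

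For graphs, higher-order Cheeger inequalities were proved in~\cite{lot}, and the sharp form for $p=2$ is due to Y.~Li~\cite{yli}. Zhang~\cite{zhang} compared the variational spectra of a graph for different values of $p$. Max-min variants of the Cheeger constants of graphs are studied in~\cite{dtz,mengzhang}. Going through Cheeger inequalities for $p>1$ loses a power of the eigenvalue, so it does not give a multiplicative approximation.

Several ingredients of our proofs come from elsewhere. Relating minimax values to Morse indices is classical~\cite{lazer}, and variational and linearized indices of graph $p$-Laplacians are compared in~\cite{dtz}. Our smoothing is a version of the familiar replacement of $\ell_\infty$ by $\ell_q$ with $q$ logarithmic in the dimension. We pass between exponents by the Mazur map, as in~\cite{matousek,zhang}. Building a well-connected graph in rounds while routing it in the input is the idea of the cut-matching game~\cite{krv}, which was applied to submodular hypergraphs with $k=2$, $p=1$ in~\cite{cot,veldt}. We also use recursive spectral bisection~\cite{kvv}, improvement by minimum cuts~\cite{langrao} and randomized rounding~\cite{rt}.

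Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:spectra} states the minimax theorems and the Cheeger inequality, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:examples} gives examples that delimit the results. The proofs are in the Appendix.

\section{Mathematical Preliminaries}\label{sec:prelim}

Let $V=[N]$, $N\ge2$, carry positive weights $\mu_v$, and put $\vol(S)=\sum_{v\in S}\mu_v$. Norms and inner products on $\R^N$ are weighted by $\mu$. Thus $\|x\|_p^p=\sum_v\mu_v|x_v|^p$, and we write $\|x\|=\|x\|_2$ and $\cS_p=\{x:\|x\|_p=1\}$. The letters $C,c$ denote positive absolute constants, and $C_p,c_p$ denote positive constants that depend only on $p$.

A \emph{graph} $A$ assigns a weight $A_{uv}\ge0$ to each pair of distinct vertices. We write $A(S,S')$ for the weight between two disjoint sets, and $A(\partial S)=A(S,V\setminus S)$. The notation $\deg_A\le\tau\mu$ means that $\sum_uA_{uv}\le\tau\mu_v$ for all $v$. Put
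\[
Q_p^A(x)=\sum_{\{u,v\}}A_{uv}|x_u-x_v|^p .
\]
The Laplacian $L_A$ is the self-adjoint operator with $\langle x,L_Ax\rangle=Q_2^A(x)$. If $\deg_A\le\tau\mu$, then $0\preceq L_A\preceq2\tau I$. We write $\lambda_k(L)$ for the $k$-th smallest eigenvalue of a self-adjoint operator, and $\lambda_k(A)=\lambda_k(L_A)$.

\subsection{Submodular Hypergraphs and Their Eigenvalues}

Following~\cite{lm}, a submodular hypergraph $G$ has a nonempty set $E$ of hyperedges $e\subseteq V$ with $|e|\ge2$. Each has a weight $\vartheta_e>0$ and a symmetric submodular function $w_e:2^e\to[0,1]$ with $w_e(\emptyset)=0$. Let $\zeta=\max_e|e|$, and let $f_e(x)=\int_\R w_e(\{v\in e:x_v>\theta\})\,d\theta$ be the Lov\'asz extension of $w_e$. The cut function and the energy of the $p$-Laplacian are
\[
\vol(\partial S)=\sum_{e}\vartheta_ew_e(S\cap e),\qquad Q_p(x)=\sum_e\vartheta_ef_e(x)^p .
\]
The hypergraph is \emph{homogeneous} if $w_e(S)=1$ for all $S\notin\{\emptyset,e\}$, in which case $f_e(x)=\max_{u,v\in e}|x_u-x_v|$. It is \emph{cardinality-based} if each $w_e(S)$ depends only on $|S|$. Some of our bounds involve
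\[
\Lambda=\log_2\Big(|E|\cdot\frac{\vol(V)}{\min_v\mu_v}\Big)\ \ge\ \log_2N .
\]
For polynomially bounded vertex weights, $\Lambda=O(\log(N|E|))$.

The \emph{genus} $\gamma(X)$ of a compact set $X=-X\subset\R^N\setminus\{0\}$ is the least $m$ for which there is an odd continuous map $X\to\R^m\setminus\{0\}$, with $\gamma(\emptyset)=0$. For an even, continuous, $p$-homogeneous function $Q$ and $1\le k\le N$, let
\[
\lambda_k^{(p)}(Q)=\inf\Big\{\max_{x\in X}Q(x):\ X=-X\subseteq\cS_p\text{ compact},\ \gamma(X)\ge k\Big\}.
\]
We write $\lambda_k^{(p)}(G)$ when $Q=Q_p$, and $\lambda_k^{(p)}(A)$ when $Q=Q_p^A$.

\subsection{Clique Expansions}

\begin{definition}\label{def:K}
The set $\cK$ of \emph{clique expansions} of $G$ is defined in two cases.
\begin{itemize}
\item[(H)] \emph{$G$ is homogeneous and $p\ge1$.} An expansion is a sum $K=\sum_eK^e$, where $K^e$ is a graph on $e$ of total weight at most $\vartheta_e$.
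\item[(C)] \emph{$G$ is cardinality-based and $p=1$.} Write
$\vartheta_ew_e(S)=\sum_{1\le j\le|e|/2}\alpha_{ej}\min\{j,|S|,|e\setminus S|\}$ with $\alpha_{ej}\ge0$, as in~\cite{vbk}. An expansion is a sum $K=\sum_{e,j}K^{ej}$, where $K^{ej}$ is a graph on $e$ with weighted degrees at most $\alpha_{ej}$ and total weight at most $j\alpha_{ej}$.
\end{itemize}
In both cases we put $\sigma_k^{(p)}(G)=\max_{K\in\cK}\lambda_k^{(p)}(K)$.
\end{definition}

Weights that lie in $[1/2,1]$ on all nontrivial cuts, such as those in the experiments of~\cite{lm}, reduce to case (H) at the cost of a factor $2^p$.

\begin{lemma}\label{lem:rep}
In cases (H) and (C), $Q_p(x)=\max_{K\in\cK}Q_p^K(x)$ for all $x$. In particular, $\sigma_k^{(p)}(G)\le\lambda_k^{(p)}(G)$.
\end{lemma}

We treat the two cases together. A \emph{slot} is a pair of vertices in one of the summands $K^e$, or in one of the summands $K^{ej}$ with $\alpha_{ej}>0$. A nonnegative vector $K$ indexed by the slots defines a graph, which we also call $K$. In these coordinates
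\[
\cK=\{K\ge0:\Gamma K\le\one\},
\]
where $\Gamma$ is an explicit nonnegative matrix with no zero column and at most $|E|\zeta^2\le4^\Lambda$ rows.

\subsection{Relevant Background}

We use the following standard facts.

\emph{Genus}~\cite[Section II.5]{struwe}. An odd continuous map into $\R^N\setminus\{0\}$ does not decrease the genus. One has $\gamma(X\cup X')\le\gamma(X)+\gamma(X')$ and $\gamma(\cS_p)=N$. If $\gamma(X)\ge k$, every odd continuous map $X\to\R^{k-1}$ has a zero. For a quadratic form, $\lambda_k^{(2)}$ is the usual $k$-th eigenvalue.

\emph{Morse theory}~\cite[Theorem 3.5 and Corollary 6.8]{milnor}. On a closed manifold, Morse functions are $C^2$-dense among smooth functions. The sublevel set of a Morse function at a regular value is homotopy equivalent to a CW complex with one $i$-cell for each critical point of index $i$ in that set.

\emph{Hypercontractivity}~\cite{nelson}. If $\xi$ is a centered Gaussian variable, $a\in\R$ and $q\ge2$, then
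\begin{equation}\label{eq:hyper}
(\Ex|a+\xi|^q)^{2/q}\le a^2+(q-1)\Ex\xi^2 .
\end{equation}

\emph{Cheeger's inequality.} If $B$ is a graph on a set $U$ with $|U|\ge2$ and $\deg_B\le\tau\mu$, thresholding a second eigenvector gives a nonempty $S$ with $\vol(S)\le\vol(U)/2$ and $B(S,U\setminus S)\le\sqrt{2\tau\lambda_2(B)}\,\vol(S)$.

\section{Clique Expansions and the Spectra of $p$-Laplacians}\label{sec:spectra}

By Lemma~\ref{lem:rep}, $\lambda_k^{(p)}(G)$ is the value of a game. One player chooses a set of genus at least $k$, and the other then chooses a clique expansion and a point of the set. The value becomes $\sigma_k^{(p)}(G)$ if the expansion must be chosen first. We show that the order of play matters little.

\subsection{A Minimax Theorem for $2$-Laplacians}

\begin{theorem}\label{thm:two}
For every homogeneous hypergraph $G$ and every $1\le k\le N$,
\[
\sigma_k^{(2)}(G)\le\lambda_k^{(2)}(G)\le11\ln\zeta\cdot\sigma_k^{(2)}(G).
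\]
\end{theorem}

This is the case $r=\zeta$ of the next theorem, with the differences $x_u-x_v$, $u,v\in e$, as the linear forms. We need the general statement again for $p\ne2$.

\begin{theorem}\label{thm:abstract}
Let $r\ge2$. For each $e$ in a finite set, let $\ell_{e1},\dots,\ell_{eM_e}$ be linear forms on $\R^N$ with $M_e\le r^2$, and let $\cW_e\subset\R_{\ge0}^{M_e}$ be nonempty, compact and convex. Let $\cL$ be the set of self-adjoint operators whose quadratic forms are $\sum_e\sum_ia_{ei}\ell_{ei}(x)^2$ with $a_e\in\cW_e$. Put $\cN(x)=\max_{L\in\cL}\langle x,Lx\rangle$. Then, for every $k$,
\[
\max_{L\in\cL}\lambda_k(L)\le\lambda_k^{(2)}(\cN)\le11\ln r\cdot\max_{L\in\cL}\lambda_k(L).
\]
\end{theorem}

The proof replaces $\cN$ by a smooth function whose Hessian at each point is dominated by $O(\log r)$ times some member of $\cL$. Every critical point on the sphere above the claimed level then has Morse index at least $k$. This forces the sublevel set to have genus at least $k$.

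The question of Fourier frames for hypergraphs was raised in~\cite[Section 1.1]{lm}. Theorem~\ref{thm:two} gives an orthonormal basis that is nearly optimal at all truncation levels at once.

\begin{corollary}\label{cor:fourier}
Let $G$ be homogeneous and connected, write $\lambda_k=\lambda_k^{(2)}(G)$, and put $D=22\ln\zeta\cdot(1+\log_2(\lambda_N/\lambda_2))$. There is a single $K\in\cK$ with $\lambda_k/D\le\lambda_k(K)\le\lambda_k$ for all $k$. Its orthonormal eigenvectors $u_1,\dots,u_N$ satisfy, for all $k\ge2$,
\[
\sup_{Q_2(x)\le1}\Big\|x-\sum_{i<k}\langle x,u_i\rangle u_i\Big\|^2\le\frac D{\lambda_k}.
\]
On the other hand, $\sup_{Q_2(x)\le1}\|x-\mathrm{Dec}(\mathrm{Enc}(x))\|^2\ge1/\lambda_k$ for every continuous map $\mathrm{Enc}:\R^N\to\R^{k-1}$ and every map $\mathrm{Dec}:\R^{k-1}\to\R^N$.
\end{corollary}

\subsection{A Minimax Theorem for $p$-Laplacians}

\begin{theorem}\label{thm:p}
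In cases (H) and (C), for every $1\le k\le N$,
\[
\sigma_k^{(p)}(G)\le\lambda_k^{(p)}(G)\le C_p(\ln N)^{\max\{1,p/2\}}\,\sigma_k^{(p)}(G).
\]
\end{theorem}

We reduce this to a statement about linear Laplacians by considering graphs that can be routed in $G$.

\begin{definition}\label{def:routed}
A \emph{routed graph} is a graph $A$ together with a nonnegative slot vector $K^{uv}$ for each pair $\{u,v\}$, such that
\begin{equation}\label{eq:route}
A_{uv}|x_u-x_v|^p\le Q_p^{K^{uv}}(x)\qquad\text{for all }x\in\R^N .
\end{equation}
Its \emph{load} is $K(A)=\sum_{\{u,v\}}K^{uv}$. For $t>0$, let $\cA_t$ be the set of routed graphs with $\deg_A\le\mu$ and $tK(A)\in\cK$.
\end{definition}

Routed graphs form a closed convex cone, and $\cA_t$ is compact and convex. Summing~\eqref{eq:route} gives $Q_p^A\le Q_p^{K(A)}$.

\begin{lemma}\label{lem:routed}
The following hold in cases (H) and (C).
\begin{itemize}
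\item[1)] If $0<t\le\lambda_k^{(p)}(G)$, then some $A\in\cA_t$ has $\lambda_k(A)\ge c_p/\ln N$.
\item[2)] If $0<t\le c_p\lambda_k^{(p)}(G)/(\ln N)^p$, then some $A^*\in\cA_t$ has $\lambda_k(A^*)\ge1/2$.
\end{itemize}
\end{lemma}

The eigenvalues in both conclusions are ordinary matrix eigenvalues, whatever the value of $p$.

\subsection{A Higher-Order Cheeger Inequality Independent of $k$}

\begin{definition}
Let $C_1,\dots,C_{k-1}$ be disjoint, possibly empty, subsets of $V$, called \emph{cores}. A nonempty set $S$ is a \emph{minority set} if $\vol(S\cap C_i)\le\vol(C_i)/2$ for all $i$. Put
\[
g_k(G)=\max_{C_1,\dots,C_{k-1}}\ \min_{S\text{ minority}}\ \frac{\vol(\partial S)}{\vol(S)} .
\]
\end{definition}

For $k=2$ and $C_1=V$, the inner minimum is the usual Cheeger constant.

\begin{theorem}\label{thm:cheeger}
For every cardinality-based submodular hypergraph and every $2\le k\le N$,
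\[
g_k(G)\le\lambda_k^{(1)}(G)\le C\Lambda^3g_k(G).
\]
\end{theorem}

\section{An Approximation Algorithm for All Eigenvalues}\label{sec:alg}

\begin{theorem}\label{thm:alg}
Fix a rational $p\ge1$. In cases (H) and (C) there is a randomized polynomial-time algorithm that, given $G$ and $k$, returns $K\in\cK$ and a number $\hat\lambda$ with
\[
\hat\lambda\le\lambda_k^{(p)}(K)\le\lambda_k^{(p)}(G).
\]
With probability at least $2/3$,
\[
\lambda_k^{(p)}(G)\le C_p\Lambda^{\max\{p+5,\,7p/2\}}\,\hat\lambda .
\]
For $p=1$, on the same event, it also returns $k-1$ cores such that every minority set satisfies $\vol(\partial S)\ge c\Lambda^{-18}\lambda_k^{(1)}(G)\vol(S)$.
\end{theorem}

The success probability can be amplified by repetition. We have not optimized the exponents or the constants.

\subsection{A Potential That Preserves the Index}

If a loss in the index is acceptable and $p=2$, one semidefinite program suffices. For $2k\le N$, let $K\in\cK$ maximize the concave function $\sum_{i\le2k}\lambda_i(K)$. Then $\lambda_{2k}(K)\ge\sigma_k^{(2)}(G)/2\ge\lambda_k^{(2)}(G)/(22\ln\zeta)$. The obstacle to keeping the index is that a concave objective may prefer raising many eigenvalues by a tiny amount to raising one of them substantially.

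We therefore use a potential that gives no credit to tiny eigenvalues. Let $C_0$ be a sufficiently large absolute constant, and put
\[
T=\lceil C_0\Lambda\rceil,\qquad\tau=10T,\qquad s=10^{-22}(\tau\Lambda)^{-2},
\]
\[
\psi(\lambda)=\frac{\min\{4\lambda,1\}-\min\{4\lambda,4s\}}{1-4s},\qquad\Phi(B)=\tr\psi(L_B).
\]
The function $\psi$ is nondecreasing. It vanishes on $[0,s]$, is concave on $[s,\infty)$, and equals $1$ on $[1/4,\infty)$. Hence $\Phi(B)>N-k$ implies $\lambda_k(B)>s$.

Eigenvalues above $s$ can be raised by concave maximization. Eigenvectors with eigenvalues at most $s$ are close to combinations of indicators of sparse cuts, and we raise these eigenvalues by adding edges across a random selection of those cuts. The cuts come from the following lemma.

\begin{lemma}\label{lem:decomp}
Let $B$ be a graph with $\deg_B\le\tau\mu$, where $\tau>0$ is arbitrary, and let $\phi>0$. In polynomial time one can find a partition of $V$ with the following properties. Let $P_0$ be the orthogonal projection onto the vectors that are constant on each part, and let $b_v$ be the weight of the edges from $v$ to other parts. Then
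\begin{itemize}
\item[1)] $\|x-P_0x\|^2\le2\tau\phi^{-2}Q_2^B(x)$ for all $x\in\R^N$;
\item[2)] $\sum_{v\in Z}b_v\le2\Lambda\phi\vol(Z)+3\Lambda B(\partial Z)$ for all $Z\subseteq V$.
\end{itemize}
\end{lemma}

\subsection{The Iteration}

For a subspace $\cH$, let $L|_\cH$ denote the compression of $L$ to $\cH$. This is the self-adjoint operator on $\cH$ with the same quadratic form as $L$.

\begin{center}
\begin{tabular}{p{0.94\textwidth}}
\hline
\textbf{Algorithm 1: Certifying the $k$-th eigenvalue at scale $t$}\\
\hline
\textbf{Input}: $G$, $k$ and $t>0$. Initialize the routed graph $B\leftarrow0$.\\
\textbf{Repeat} Steps 1--6 $T$ times:\\
1: Let $\cH$ be the span of the eigenvectors of $L_B$ with eigenvalues greater than $s$.\\
2: Find $A'\in\cA_t$ that maximizes $\tr\psi\big((L_B+L_{A'})|_\cH\big)$.\\
3: Apply Lemma~\ref{lem:decomp} to $B$ with $\phi=10^{-7}/\Lambda$. Let $S_1,\dots,S_n$ be the parts with $B(\partial S_i)\le10^{-4}\vol(S_i)$.\\
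4: Maximize $\sum_iz_i$ over numbers $z_i\in[0,1]$ and routed graphs $A^i$, subject to\\
\qquad $A^i\in z_i\cA_t$, \qquad $\sum_iA^i\in2\cA_t$, \qquad $A^i(\partial S_i)\ge z_i\vol(S_i)/16$.\\
5: Put each $i$ into a set $J$ independently with probability $z_i$. Obtain $A''$ from $\sum_{i\in J}A^i/z_i$ by deleting all edges at the vertices $v$ whose degree exceeds $9\mu_v$.\\
6: $B\leftarrow B+A'+A''$.\\
\textbf{Output}: Put $K=tK(B)/(6T)$. If $K\in\cK$ and $\lambda_k(B)>s$, return $K$ and $B$. Otherwise report failure.\\
\hline
\end{tabular}
\end{center}

Each round adds at most $10\mu_v$ to the degree of $v$, so $\deg_B\le\tau\mu$ throughout.

Step 2 is a concave maximization, because the compression has its spectrum in $[s,\infty)$. Step 4 has a linear objective and convex constraints. One can separate over~\eqref{eq:route} by minimizing the convex function $Q_p^{K^{uv}}$ over $x\in[0,1]^N$ with $x_u=1$ and $x_v=0$. Both programs are therefore solvable in polynomial time by the ellipsoid method~\cite{gls}. As usual, we describe convex programs and eigenvector computations as exact. Their exponentially small errors are absorbed by the constants.

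\begin{lemma}\label{lem:progress}
Suppose that some $A^*\in\cA_t$ has $\lambda_k(A^*)\ge1/2$. Suppose also that $m=N-k+1-\Phi(B)$ is at least $1$ at the start of a round. Then, conditionally on the past, the round increases $\Phi(B)$ by at least $5\cdot10^{-5}m$ with probability at least $10^{-9}$.
\end{lemma}

Theorem~\ref{thm:alg} follows by running Algorithm 1 for a geometric sequence of values of $t$.

\section{Examples}\label{sec:examples}

The factor in Theorem~\ref{thm:two} has the right order at every nontrivial index. A logarithmic gap of the same kind for vertex expansion appears in~\cite{klt}.

\begin{theorem}\label{thm:tight}
For every $k\ge2$ there are homogeneous hypergraphs with arbitrarily large $\zeta$ such that $\lambda_k^{(2)}(G)\ge c\ln\zeta\cdot\sigma_k^{(2)}(G)>0$.
\end{theorem}

The next two examples have one hyperedge $e=V$, with $\vartheta_e=1$ and $\mu_v=1$ for all $v$.

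\emph{The $k$-way Cheeger constant cannot replace $g_k$.} Let the hyperedge be homogeneous and let $N=2k$. One of any $k$ disjoint nonempty sets has at most two elements, so the $k$-way Cheeger constant is at least $1/2$. The $(k-1)$-skeleton of the cube $[-1,1]^N$ is $(k-2)$-connected, and so it has genus at least $k$~\cite[Section 5.3]{borsuk}. On this skeleton $Q_1(x)\le2$ and $\|x\|_1\ge N-k+1$. Hence $\lambda_k^{(1)}(G)\le2/(k+1)$.

\emph{Case (C) of Theorem~\ref{thm:p} does not extend to $p>1$.} Let $N$ be even and $w_e(S)=\frac2N\min\{|S|,N-|S|\}$. The number $\lambda_N^{(p)}(G)$ is the maximum of $Q_p$ on $\cS_p$, and a balanced sign vector shows that it is at least $2^p/N$. A graph with $Q_p^K\le Q_p$ has degrees at most $(2/N)^p$, so $\lambda_N^{(p)}(K)\le2^{p-1}(2/N)^p$. The ratio is at least $(N/2)^{p-1}$. We do not know whether the eigenvalues of cardinality-based hypergraphs with $p>1$ have polylogarithmic approximations of another kind.

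Finally, Theorem~\ref{thm:alg} cannot hold for arbitrary submodular weights given by a value oracle. In that model, already for $k=2$ and $p=1$, polynomially many queries cannot achieve a ratio $o(\sqrt{N/\log N})$~\cite{sf}.

\begin{thebibliography}{99}\small
\bibitem{lm} P.~Li and O.~Milenkovic, ``Submodular hypergraphs: $p$-Laplacians, Cheeger inequalities and spectral clustering,'' in \emph{ICML}, 2018. arXiv:1803.03833.
\bibitem{zhou} D.~Zhou, J.~Huang and B.~Sch\"olkopf, ``Learning with hypergraphs: clustering, classification, and embedding,'' in \emph{NIPS}, 2006.
\bibitem{hein} M.~Hein, S.~Setzer, L.~Jost and S.~S.~Rangapuram, ``The total variation on hypergraphs: learning on hypergraphs revisited,'' in \emph{NIPS}, 2013.
\bibitem{louis} A.~Louis, ``Hypergraph Markov operators, eigenvalues and approximation algorithms,'' in \emph{STOC}, 2015.
\bibitem{cltz} T.-H.~H.~Chan, A.~Louis, Z.~G.~Tang and C.~Zhang, ``Spectral properties of hypergraph Laplacian and approximation algorithms,'' \emph{J.~ACM}, vol.~65, 2018.
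\bibitem{yoshida} Y.~Yoshida, ``Cheeger inequalities for submodular transformations,'' in \emph{SODA}, 2019.
\bibitem{louismak} A.~Louis and Y.~Makarychev, ``Approximation algorithms for hypergraph small-set expansion and small-set vertex expansion,'' \emph{Theory of Computing}, vol.~12, 2016.
\bibitem{cot} A.~Chen, L.~Orecchia and E.~Tani, ``Submodular hypergraph partitioning: metric relaxations and fast algorithms via an improved cut-matching game,'' arXiv:2301.08920.
\bibitem{ltw} L.~C.~Lau, K.~C.~Tung and R.~Wang, ``Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues,'' in \emph{STOC}, 2023.
\bibitem{klt} T.~C.~Kwok, L.~C.~Lau and K.~C.~Tung, ``Cheeger inequalities for vertex expansion and reweighted eigenvalues,'' in \emph{FOCS}, 2022.
\bibitem{lot} J.~R.~Lee, S.~Oveis Gharan and L.~Trevisan, ``Multiway spectral partitioning and higher-order Cheeger inequalities,'' \emph{J.~ACM}, vol.~61, 2014.
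\bibitem{yli} Y.~Li, ``A sharp higher-order Cheeger inequality,'' arXiv:2609.35369.
\bibitem{zhang} D.~Zhang, ``Homological eigenvalues of graph $p$-Laplacians,'' arXiv:2110.06054.
\bibitem{dtz} P.~Deidda, F.~Tudisco and D.~Zhang, ``Nonlinear spectral graph theory,'' arXiv:2504.03566.
\bibitem{mengzhang} Z.~Meng and D.~Zhang, ``Combinatorial Courant--Fischer--Weyl minimax principle on Cheeger $k$-constants of weighted forests,'' arXiv:2510.06301.
\bibitem{lazer} A.~C.~Lazer and S.~Solimini, ``Nontrivial solutions of operator equations and Morse indices of critical points of min-max type,'' \emph{Nonlinear Analysis}, vol.~12, 1988.
\bibitem{matousek} J.~Matou\v{s}ek, ``On embedding expanders into $\ell_p$ spaces,'' \emph{Israel J.~Math.}, vol.~102, 1997.
\bibitem{krv} R.~Khandekar, S.~Rao and U.~Vazirani, ``Graph partitioning using single commodity flows,'' \emph{J.~ACM}, vol.~56, 2009.
\bibitem{veldt} N.~Veldt, ``Cut-matching games for generalized hypergraph ratio cuts,'' in \emph{The Web Conference}, 2023.
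\bibitem{kvv} R.~Kannan, S.~Vempala and A.~Vetta, ``On clusterings: good, bad and spectral,'' \emph{J.~ACM}, vol.~51, 2004.
\bibitem{langrao} K.~Lang and S.~Rao, ``A flow-based method for improving the expansion or conductance of graph cuts,'' in \emph{IPCO}, 2004.
\bibitem{rt} P.~Raghavan and C.~D.~Thompson, ``Randomized rounding: a technique for provably good algorithms and algorithmic proofs,'' \emph{Combinatorica}, vol.~7, 1987.
\bibitem{vbk} N.~Veldt, A.~R.~Benson and J.~Kleinberg, ``Hypergraph cuts with general splitting functions,'' \emph{SIAM Review}, vol.~64, 2022.
\bibitem{struwe} M.~Struwe, \emph{Variational Methods}, 4th ed. Springer, 2008.
\bibitem{milnor} J.~Milnor, \emph{Morse Theory}. Princeton University Press, 1963.
\bibitem{nelson} E.~Nelson, ``The free Markoff field,'' \emph{J.~Funct.~Anal.}, vol.~12, 1973.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
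\bibitem{borsuk} J.~Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{sf} Z.~Svitkina and L.~Fleischer, ``Submodular approximation: sampling-based algorithms and lower bounds,'' \emph{SIAM J.~Comput.}, vol.~40, 2011.
\bibitem{dhm} R.~A.~DeVore, R.~Howard and C.~Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol.~63, 1989.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Preliminary Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
In case (H), the maximum puts the whole weight $\vartheta_e$ on a pair of $e$ with the largest difference.

In case (C), write $\vartheta_ew_e(S)=g(|S|)$ and $n=\lfloor|e|/2\rfloor$. The function $g$ is concave and symmetric, so its increments $\delta_j=g(j)-g(j-1)$ satisfy $\delta_1\ge\dots\ge\delta_n\ge0$. The decomposition in Definition~\ref{def:K} therefore holds with $\alpha_{ej}=\delta_j-\delta_{j+1}$ for $j<n$ and $\alpha_{en}=\delta_n$.

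A cut $S$ of $K^{ej}$ has weight at most $\alpha_{ej}\min\{j,|S|,|e\setminus S|\}$. Integrating over the level sets of $x$ gives $Q_1^K(x)\le Q_1(x)$. Equality holds on every level set if $K^{ej}$ joins the $i$-th largest and the $i$-th smallest coordinate of $x$ on $e$ by an edge of weight $\alpha_{ej}$, for $i=1,\dots,j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Start with the single part $V$. Suppose that a part $U$ with $|U|\ge2$ induces a graph with second eigenvalue less than $\phi^2/(2\tau)$. Put $F(S)=B(S,U\setminus S)-\phi\vol(S)$. Cheeger's inequality gives a nonempty $S_0\subset U$ with $\vol(S_0)\le\vol(U)/2$ and $F(S_0)\le0=F(\emptyset)$. By a minimum cut computation, find a nonempty $S$ that minimizes $F$ among the subsets of $S_0$. Split $U$ into $S$ and $U\setminus S$. This process stops after at most $N-1$ splits. Summing the Poincar\'e inequalities of the final parts proves 1).

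Fix $Z\subseteq V$. At each split, the inequality $F(S\setminus Z)\ge F(S)$ reads
\begin{equation}\label{eq:split}
B(Z\cap S,U\setminus S)\le\phi\vol(Z\cap S)+B(Z\cap S,S\setminus Z).
\end{equation}
A vertex lies in $S$ in at most $\Lambda$ splits, since each time the volume of its part is at least halved. So the right sides of~\eqref{eq:split} sum to at most $\Lambda\phi\vol(Z)+\Lambda B(\partial Z)$. Every edge inside $Z$ that joins two different final parts occurs on the left side of~\eqref{eq:split} for some split. Such edges are counted twice in $\sum_{v\in Z}b_v$. All other edges counted in that sum belong to $\partial Z$ and are counted once. Since $\Lambda\ge1$, this proves 2).
\end{proof}

The Mazur map $z\mapsto x$, given by $x_v=\sgn(z_v)|z_v|^{p/2}$, is an odd homeomorphism from $\cS_p$ to $\cS_2$. It therefore preserves the genus. The following comparison is of a known type~\cite{matousek,zhang}.

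\begin{lemma}\label{lem:mazur}
Let $\deg_B\le\tau\mu$. If $1\le p\le2$, then $\lambda_k^{(p)}(B)\ge\lambda_k(B)/2$. If $p\ge2$, then $\lambda_k^{(p)}(B)\ge(2/p)^p\tau^{1-p/2}\lambda_k(B)^{p/2}$.
\end{lemma}
\begin{proof}
Let $z\in\cS_p$ and let $x$ be its image. For $p\le2$ we have $(x_u-x_v)^2\le2^{2-p}|z_u-z_v|^p$, so $Q_2^B(x)\le2Q_p^B(z)$. For $p\ge2$ we have $|x_u-x_v|\le\frac p2|z_u-z_v|\max\{|z_u|,|z_v|\}^{p/2-1}$. H\"older's inequality then gives $Q_2^B(x)\le\frac{p^2}4Q_p^B(z)^{2/p}\tau^{1-2/p}$. Now take the minimax over sets of genus at least $k$.
\end{proof}

\section{Proof of Theorems~\ref{thm:two} and~\ref{thm:abstract}}

It suffices to prove Theorem~\ref{thm:abstract}. Its first inequality holds because $\langle x,Lx\rangle\le\cN(x)$. For the second, put
\[
\sigma=\max_{L\in\cL}\lambda_k(L),\qquad q=4\ln r>2,\qquad\kappa=(q-1)\exp(1)\le11\ln r .
\]
We work in orthonormal coordinates.

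\textbf{Step 1: A majorant with controlled second differences.}
Discard the coordinates that vanish identically on $\cW_e$. Rescale the remaining coordinates and forms so that $\max_{a\in\cW_e}a_i=1$ for each $i$. For $y\ge0$ define
\[
h_e(y)=\max_{a\in\cW_e}\sum_ia_iy_i,\qquad\tilde h_e(y)=\max_{a\in\cW_e}\sum_ia_i^{1-2/q}y_i .
\]
We have $a_i\le1$ and $y_i\le h_e(y)$. By H\"older's inequality,
\begin{equation}\label{eq:sandwich}
h_e(y)\le\tilde h_e(y)\le h_e(y)^{1-2/q}\Big(\sum_iy_i\Big)^{2/q}\le r^{4/q}h_e(y)=\exp(1)\,h_e(y).
\end{equation}
Put $\Psi_e(x)=\tilde h_e\big((\ell_{ei}(x)^2)_i\big)$ and $\Psi=\sum_e\Psi_e$. The function $\Psi$ is even, continuous and $2$-homogeneous, and $\Psi\ge\cN$.

Let $g$ be a centered Gaussian vector with covariance $\Sigma$. Choose a measurable maximizer $a(g)\in\cW_e$ in the definition of $\Psi_e(x+g)$. Its mean $\bar a$ lies in $\cW_e$ by convexity. H\"older's inequality, \eqref{eq:hyper} and~\eqref{eq:sandwich} give
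\begin{align*}
\Ex\Psi_e(x+g)&=\sum_i\Ex\big[a_i(g)^{1-2/q}\ell_{ei}(x+g)^2\big]
\le\sum_i\bar a_i^{1-2/q}\big(\Ex|\ell_{ei}(x+g)|^q\big)^{2/q}\\
&\le\sum_i\bar a_i^{1-2/q}\big(\ell_{ei}(x)^2+(q-1)\Ex\ell_{ei}(g)^2\big)
\le\Psi_e(x)+\kappa\,h_e\big((\Ex\ell_{ei}(g)^2)_i\big).
\end{align*}
Summing over $e$, we obtain
\begin{equation}\label{eq:second}
\Ex\Psi(x+g)\le\Psi(x)+\kappa\max_{L\in\cL}\tr(L\Sigma).
\end{equation}

\textbf{Step 2: The Hessian.}
Fix $\epsilon>0$. Let $O$ be a random element of $SO(N)$ with a smooth density supported near the identity, and put $\Psi_\epsilon(x)=\Ex\Psi(Ox)$. This function is even and $2$-homogeneous. It is smooth away from $0$, because $SO(N)$ acts transitively on the sphere. Take the support so small that $|\Psi_\epsilon-\Psi|\le\epsilon$ on $\cS_2$, and that $\kappa O^{\mathsf T}LO\preceq\kappa L+\epsilon I$ for all $L\in\cL$ and all $O$ in the support. Applying~\eqref{eq:second} to $Ox$ and $Og$ gives
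\[
\Ex\Psi_\epsilon(x+g)\le\Psi_\epsilon(x)+\max_{L\in\cL}\tr\big((\kappa L+\epsilon I)\Sigma\big).
\]
For $x\ne0$ put $H_x=\frac12\nabla^2\Psi_\epsilon(x)$. Replace $g$ by $\delta g$, divide by $\delta^2$, and let $\delta\to0$. We get
\[
\min_{L\in\cL}\tr\big((H_x-\kappa L-\epsilon I)\Sigma\big)\le0\qquad\text{for all }\Sigma\succeq0 .
\]
Both $\cL$ and $\{\Sigma\succeq0:\tr\Sigma=1\}$ are compact and convex. By von Neumann's minimax theorem, some $L_x\in\cL$ satisfies $H_x\preceq\kappa L_x+\epsilon I$. Therefore
\begin{equation}\label{eq:hess}
\lambda_k(H_x)\le\kappa\sigma+\epsilon\qquad\text{for all }x\ne0 .
\end{equation}

\textbf{Step 3: Morse indices.}
Let $x$ be a critical point of $\Psi_\epsilon$ on $\cS_2$ with value $\lambda>\kappa\sigma+\epsilon$. Euler's identity gives $\nabla\Psi_\epsilon(x)=2\lambda x$ and $H_xx=\frac12\nabla\Psi_\epsilon(x)=\lambda x$. By~\eqref{eq:hess}, $H_x$ has $k$ orthonormal eigenvectors with eigenvalues less than $\lambda$. They are orthogonal to the eigenvector $x$. The Hessian of the restriction to the sphere is $2(H_x-\lambda I)$ on $x^\perp$, so it has at least $k$ negative eigenvalues.

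Regard $\Psi_\epsilon$ as a function on $\mathbb{RP}^{N-1}$. Choose a Morse function $F$ so close to it in $C^2$ that $|F-\Psi_\epsilon|\le\epsilon$ and every critical point of $F$ with value at least $\kappa\sigma+2\epsilon$ has index at least $k$. This is possible by compactness. Otherwise, a limit of offending critical points would be a critical point of $\Psi_\epsilon$ with value at least $\kappa\sigma+2\epsilon$ and fewer than $k$ negative eigenvalues.

\textbf{Step 4: The genus.}
Choose a regular value $\theta\in(\kappa\sigma+2\epsilon,\kappa\sigma+3\epsilon)$ of $F$. Let $X_+$ and $X_-$ be the preimages in $\cS_2$ of $\{F\ge\theta\}$ and $\{F\le\theta\}$. Morse theory, applied to $-F$, shows that $\{F\ge\theta\}$ is empty or homotopy equivalent to a CW complex of dimension at most $N-1-k$. In the second case, by cellular approximation, its inclusion in $\mathbb{RP}^{N-1}$ is homotopic to a map into $\mathbb{RP}^{N-1-k}$. Lifting the homotopy to the double covers yields an odd continuous map from $X_+$ to the unit sphere of $\R^{N-k}$.

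In both cases $\gamma(X_+)\le N-k$. Since $X_+\cup X_-=\cS_2$, subadditivity gives $\gamma(X_-)\ge k$. On $X_-$ we have $\cN\le\Psi\le\theta+2\epsilon$. Thus $\lambda_k^{(2)}(\cN)\le\kappa\sigma+5\epsilon$, and we let $\epsilon\to0$. \qed

\section{Proof of Corollary~\ref{cor:fourier}}

Group the indices $k\ge2$ according to the interval $[2^j\lambda_2,2^{j+1}\lambda_2)$ that contains $\lambda_k$. There are at most $1+\log_2(\lambda_N/\lambda_2)$ groups. For the smallest index $i$ of each group, take an expansion that attains $\sigma_i^{(2)}(G)$. Let $K\in\cK$ be the average of these expansions. Theorem~\ref{thm:two} gives $\lambda_k(K)\ge\lambda_k/D$ for all $k$. The squared truncation error of $x$ is at most $Q_2^K(x)/\lambda_k(K)\le DQ_2(x)/\lambda_k$.

The lower bound uses the antipodal argument of~\cite{dhm}. For any $\lambda>\lambda_k$ there is a set of genus at least $k$ on which $\|x\|^2=1/\lambda$ and $Q_2(x)\le1$. The odd map $x\mapsto\mathrm{Enc}(x)-\mathrm{Enc}(-x)$ vanishes at some point $x$ of this set. Then $x$ and $-x$ are decoded to the same vector, and one of them has error at least $\|x\|$. \qed

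\section{Proof of Lemma~\ref{lem:routed} and Theorem~\ref{thm:p}}

\subsection{Part 1) of the Lemma}

Put $\cN(x)=\max_{A\in\cA_t}Q_2^A(x)$. Theorem~\ref{thm:abstract} applies to $\cN$, with one block of $\binom N2$ forms and $r=N$. It therefore suffices to show that $\lambda_k^{(2)}(\cN)\ge c_p$.

Let $\eta=2^{-p-1}$, and let $z\in\cS_p$ and $x\in\cS_2$ be related by the Mazur map. There is a constant $D_p\ge1$, depending only on $p$, such that
\begin{equation}\label{eq:unif}
|z_u-z_v|^p\le\eta(x_u^2+x_v^2)+D_p(x_u-x_v)^2 .
\end{equation}
Indeed, both sides are $2$-homogeneous in $(x_u,x_v)$, and on the unit circle the left side is continuous and vanishes where $x_u=x_v$. We claim that some $y\in\R^N$ satisfies
\begin{equation}\label{eq:approx}
\|y-z\|_p^p+Q_p(y)/t\le\eta+D_p\,\cN(x).
\end{equation}

The number $\cN(x)$ is the maximum of a linear function over the cone of routed graphs, subject to $\deg_A\le\mu$ and $\Gamma K(A)\le\one/t$. The zero graph satisfies these constraints strictly. By Lagrangian duality there are multipliers $\alpha_v\ge0$ and $\beta_j\ge0$ with
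\[
\sum_v\mu_v\alpha_v+\frac1t\sum_j\beta_j=\cN(x),
\]
such that every routed graph satisfies
\begin{equation}\label{eq:dual}
Q_2^A(x)\le\sum_v\alpha_v\deg_A(v)+\beta^{\mathsf T}\Gamma K(A).
\end{equation}
Give slot $i$ the length $d_i=(\Gamma^{\mathsf T}\beta)_i^{1/p}$, and let $d(u,v)\in[0,\infty]$ be the shortest-path distance. Take a simple path of slots from $u$ to $v$, and positive numbers $\theta_i$ on its slots with sum $1$. By Jensen's inequality, the slot weights $\theta_i^{1-p}$ satisfy~\eqref{eq:route} for a single edge $\{u,v\}$ of weight $1$. The infimum of $\sum_i\theta_i^{1-p}d_i^p$ over $\theta$ is $(\sum_id_i)^p$. Hence~\eqref{eq:dual} gives
\[
(x_u-x_v)^2\le\alpha_u+\alpha_v+d(u,v)^p .
\]
Put $a_v=(\eta x_v^2+D_p\alpha_v)^{1/p}$. By~\eqref{eq:unif}, $|z_u-z_v|\le a_u+a_v+D_p^{1/p}d(u,v)$ for all $u,v$. Define
\[
y_u=\min_{v\in V}\big(z_v+a_v+D_p^{1/p}d(u,v)\big).
\]
Then $z_u-a_u\le y_u\le z_u+a_u$, so $\|y-z\|_p^p\le\eta+D_p\sum_v\mu_v\alpha_v$. Across slot $i$, the vector $y$ changes by at most $D_p^{1/p}d_i$. By Lemma~\ref{lem:rep},
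\[
Q_p(y)\le D_p\max_{K\in\cK}\beta^{\mathsf T}\Gamma K\le D_p\sum_j\beta_j .
\]
This proves~\eqref{eq:approx}.

Suppose now that $\lambda_k^{(2)}(\cN)<\eta/D_p$. Then there is a compact symmetric $Z\subseteq\cS_p$ with $\gamma(Z)\ge k$ such that each $z\in Z$ admits a vector $y$ with
\begin{equation}\label{eq:select}
\|y-z\|_p^p+Q_p(y)/t<2^{-p}.
\end{equation}
Condition~\eqref{eq:select} is convex in $y$ and open in $z$. A partition of unity therefore gives a continuous solution $y(z)$. Replacing it by $(y(z)-y(-z))/2$ preserves~\eqref{eq:select} and makes it odd. Now $\|y(z)\|_p>1/2$ and $Q_p(y(z))<2^{-p}t$. So the image of $Z$ under $z\mapsto y(z)/\|y(z)\|_p$ is a compact set of genus at least $k$ on which $Q_p<t$. This contradicts $t\le\lambda_k^{(p)}(G)$. \qed

\subsection{Part 2) of the Lemma}

Apply part 1) with $t_0=\lambda_k^{(p)}(G)$ to obtain $A\in\cA_{t_0}$, and put $r=\lceil2/\lambda_k(A)\rceil\le C_p\ln N$. The operator $M=I-L_A/2\succeq0$ is the transition matrix of a reversible random walk, with $M(a,b)=A_{ab}/(2\mu_a)$ for $a\ne b$. Put $A^*_{uv}=\mu_uM^r(u,v)$ for $u\ne v$. Then $\deg_{A^*}\le\mu$ and $L_{A^*}=I-M^r$. Hence
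\[
\lambda_k(A^*)=1-(1-\lambda_k(A)/2)^r\ge1/2 .
\]

It remains to route $A^*$. Give the walk $(v_0,\dots,v_r)$ the weight $\frac12\mu_{v_0}\prod_jM(v_{j-1},v_j)$. Then $A^*_{uv}$ is the total weight of the walks with $\{v_0,v_r\}=\{u,v\}$. For a walk of positive weight, consider the slot vector
\[
r^{p-1}\sum_{j:\,v_{j-1}\ne v_j}K^{v_{j-1}v_j}/A_{v_{j-1}v_j}.
\]
By H\"older's inequality, it satisfies~\eqref{eq:route} for an edge of weight $1$ between $v_0$ and $v_r$. We route $A^*$ by the weighted sums of these vectors. For each $j$, the walks whose $j$-th step crosses $\{a,b\}$ have total weight $A_{ab}/2$. Thus $K(A^*)\le r^pK(A)$, and $A^*\in\cA_t$ for all $t\le t_0/r^p$. \qed

\subsection{The Theorem}

The first inequality is part of Lemma~\ref{lem:rep}. For the second we may assume that $t=\lambda_k^{(p)}(G)>0$. Take $A$ from part 1) of Lemma~\ref{lem:routed}, and put $K=tK(A)\in\cK$. Since $Q_p^K\ge tQ_p^A$, Lemma~\ref{lem:mazur} with $\tau=1$ gives
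\[
\lambda_k^{(p)}(K)\ge t\lambda_k^{(p)}(A)\ge c_p\,t\,(\ln N)^{-\max\{1,p/2\}},
\]
as required. \qed

\section{Proof of Theorem~\ref{thm:cheeger}}

Fix cores $C_1,\dots,C_{k-1}$ and a set $X\subseteq\cS_1$ of genus at least $k$. For nonempty $C_i$, let $m_i(x)$ be the midpoint of the interval of $\mu$-medians of $x$ on $C_i$. For empty $C_i$, put $m_i=0$. These functions are odd and continuous, so they have a common zero $x\in X$. For $\theta>0$, each of the sets $\{x>\theta\}$ and $\{x<-\theta\}$ is empty or a minority set. Moreover,
\begin{align*}
Q_1(x)&=\int_0^\infty\big(\vol(\partial\{x>\theta\})+\vol(\partial\{x<-\theta\})\big)\,d\theta,\\
1&=\int_0^\infty\big(\vol(\{x>\theta\})+\vol(\{x<-\theta\})\big)\,d\theta .
\end{align*}
So some minority set has $\vol(\partial S)\le Q_1(x)\vol(S)$. This proves $g_k(G)\le\lambda_k^{(1)}(G)$.

The other inequality rests on the following lemma, in which $\tau$ and $s$ are arbitrary positive numbers.

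\begin{lemma}\label{lem:cores}
Suppose that $\deg_B\le\tau\mu$ and $\lambda_k(B)>s$. In polynomial time one can find $k-1$ cores such that every minority set satisfies $B(\partial S)\ge s^3\vol(S)/(2100\,\tau^2\Lambda^2)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:decomp} with $\phi=s/(8\Lambda)$. Take as cores the parts $U$ with $B(\partial U)\le\frac s2\vol(U)$. On the span of their indicators, $Q_2^B(x)\le s\|x\|^2$. So there are at most $k-1$ of them, and we add empty cores if necessary.

Let $S$ be a minority set. Let $S'$ be the union of the parts that have more than half of their volume in $S$, and put $\delta=\vol(S\triangle S')$. Part 1) of Lemma~\ref{lem:decomp} gives
\[
\delta\le2\|\one_S-P_0\one_S\|^2\le4\tau\phi^{-2}B(\partial S).
\]
No part inside $S'$ is a core. Using $b_v\le\tau\mu_v$ and part 2), we get
\[
\frac s2\big(\vol(S)-\delta\big)\le\sum_{v\in S'}b_v\le\sum_{v\in S}b_v+\tau\delta\le\frac s4\vol(S)+3\Lambda B(\partial S)+\tau\delta .
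\]
Since $s<\lambda_k(B)\le2\tau$, it follows that
\[
\frac s4\vol(S)\le3\Lambda B(\partial S)+2\tau\delta\le(12+512)\frac{\tau^2\Lambda^2}{s^2}B(\partial S).\qedhere
\]
\end{proof}

We may assume that $\lambda_k^{(1)}(G)>0$. Take $A^*$ from part 2) of Lemma~\ref{lem:routed}, with $p=1$ and $t=c\lambda_k^{(1)}(G)/\ln N$. Apply Lemma~\ref{lem:cores} to $A^*$ with $\tau=1$ and $s=1/4$. Since $\vol(\partial S)=Q_1(\one_S)\ge tA^*(\partial S)$, we obtain $g_k(G)\ge ct/\Lambda^2$. As $\ln N\le\Lambda$, the theorem follows. \qed

\section{Proof of Lemma~\ref{lem:progress}}

Write $L=L_B$, $L^*=L_{A^*}$ and $\cF=\cH^\perp$. Let $n_\cH$ and $n_\cF$ be the numbers of eigenvalues of $L^*|_\cH$ and $L^*|_\cF$ that are at least $1/4$. Consider the direct sum of the spans of the remaining eigenvectors of the two compressions. A nonzero vector $x=x_\cH+x_\cF$ in this space satisfies
\[
\langle x,L^*x\rangle\le2\langle x_\cH,L^*x_\cH\rangle+2\langle x_\cF,L^*x_\cF\rangle<\tfrac12\|x\|^2 .
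\]
Since $\lambda_k(L^*)\ge1/2$, the space has dimension at most $k-1$. Hence
\[
n_\cH+n_\cF\ge N-k+1=\Phi(B)+m .
\]
Adding edges never decreases $\Phi$, so it suffices to obtain the increase from one of $A'$ and $A''$.

Suppose first that $n_\cH\ge\Phi(B)+m/2$. Cauchy interlacing and the choice of $A'$ give
\[
\Phi(B+A')\ge\tr\psi\big((L+L_{A'})|_\cH\big)\ge\tr\psi\big((L+L^*)|_\cH\big)\ge n_\cH ,
\]
and we are done. From now on assume that $n_\cF\ge m/2$.

\textbf{Step 1: The sets $S_i$ nearly span $\cF$.}
Let $P$ be the orthogonal projection onto the span of $\one_{S_1},\dots,\one_{S_n}$. We show that
\begin{equation}\label{eq:span}
\|x-Px\|\le1/10\qquad\text{for every unit vector }x\in\cF .
\end{equation}
We have $Q_2^B(x)\le s$. Part 1) of Lemma~\ref{lem:decomp} gives $\tau\|x-P_0x\|^2\le2\tau^2s/\phi^2=2\cdot10^{-8}$. Integrate part 2) over the level sets of $(x_v^2)_v$ and apply the Cauchy--Schwarz inequality. This gives
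\[
\sum_vb_vx_v^2\le2\Lambda\phi+3\Lambda\sum_{\{u,v\}}B_{uv}|x_u^2-x_v^2|\le2\Lambda\phi+3\Lambda\sqrt{2\tau s}\le2.1\cdot10^{-7}.
\]
Each part $U$ other than $S_1,\dots,S_n$ has $\sum_{v\in U}b_v>10^{-4}\vol(U)$. Since $P_0x$ is constant on the parts,
\[
10^{-4}\|P_0x-Px\|^2\le\sum_vb_v(P_0x)_v^2\le2\sum_vb_vx_v^2+2\tau\|x-P_0x\|^2\le5\cdot10^{-7}.
\]
Thus $\|x-Px\|^2=\|x-P_0x\|^2+\|P_0x-Px\|^2\le10^{-2}$.

\textbf{Step 2: The value of the second program.}
Call $i$ \emph{heavy} if $A^*(\partial S_i)\ge\vol(S_i)/16$. We claim that at least $n_\cF$ indices are heavy. If not, there is a unit vector $x\in\cF$ with $Q_2^{A^*}(x)\ge1/4$ that is orthogonal to $\one_{S_i}$ for all heavy $i$. By~\eqref{eq:span} and $L^*\preceq2I$,
\[
Q_2^{A^*}(Px)\ge\Big(\frac12-\frac{\sqrt2}{10}\Big)^2>\frac18 .
\]
On the other hand, let $\bar x_i$ be the value of $Px$ on $S_i$. It vanishes for heavy $i$, so
\[
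Q_2^{A^*}(Px)\le2\sum_iA^*(\partial S_i)\bar x_i^2\le\frac18\|Px\|^2\le\frac18 .
\]
This contradiction proves the claim.

For heavy $i$, put $z_i=1$ and let $A^i$ consist of the edges of $A^*$ that leave $S_i$, with their slot vectors. Set all other variables to zero. An edge leaves at most two of the sets $S_i$, so this is feasible in Step 4 of the algorithm. The optimal solution therefore satisfies
\[
Z:=\sum_iz_i\ge n_\cF\ge m/2\ge1/2 .
\]

\textbf{Step 3: The sampled graph.}
Put $r=|J|$, and let $P_J$ be the orthogonal projection onto the span of the $\one_{S_i}$ with $i\in J$. For any graph $A$ we have $\tr(P_JL_A)=\sum_{i\in J}A(\partial S_i)/\vol(S_i)$. In particular,
\begin{equation}\label{eq:traces}
\tr(P_JL)\le10^{-4}r,\qquad\tr(P_JL_{A''})\le9r .
\end{equation}
Condition on $i\in J$. The graph $A^i/z_i$ contributes at most $\mu_v$ to the degree of $v$. The other sampled graphs contribute at most $2\mu_v$ in expectation. By Markov's inequality, the degree exceeds $9\mu_v$ with probability at most $1/4$. So each edge of $A^i/z_i$ survives with probability at least $1/2$, and
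\begin{equation}\label{eq:mean}
\Ex\tr(P_JL_{A''})\ge Z/32 .
\end{equation}

\textbf{Step 4: The increase of the potential.}
Let $\Pi$ be the orthogonal projection onto the range of $L_{A''}^{1/2}P_J$, and put
\[
Y=\tfrac1{18}L_{A''}^{1/2}\,\Pi\,L_{A''}^{1/2},\qquad X=(I-4L)_+,\qquad L'=L+Y/4 .
\]
Then $0\preceq X\preceq I$, $0\preceq Y\preceq I$ and $L\preceq L'\preceq L+L_{A''}$. The rank of $Y$ is at most $r$, and $\tr(P_JY)=\tr(P_JL_{A''})/18$. We treat the two terms in the numerator of $\psi$ separately.

We have $\min\{4L,1\}=I-X$ and $4L'\succeq I-X+Y$. Let $R$ be the projection onto the positive spectral subspace of $X-Y$. Then
\[
\tr\min\{4L',1\}-\tr\min\{4L,1\}\ge\tr X-\tr(X-Y)_+=\tr(X(I-R))+\tr(YR).
\]
The right side is at least $\frac12\tr(XY)$. Indeed, with $\|\cdot\|_F$ the Frobenius norm,
\begin{align*}
\tr(XY)=\|X^{1/2}Y^{1/2}\|_F^2&\le2\|X^{1/2}(I-R)Y^{1/2}\|_F^2+2\|X^{1/2}RY^{1/2}\|_F^2\\
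&\le2\tr(X(I-R))+2\tr(YR).
\end{align*}
Since $(I-X^{1/2})^2\preceq I-X\preceq4L$, we also have
\begin{align*}
\tr(P_JY)=\|P_JY^{1/2}\|_F^2&\le2\|P_JX^{1/2}Y^{1/2}\|_F^2+2\|P_J(I-X^{1/2})Y^{1/2}\|_F^2\\
&\le2\tr(XY)+8\tr(P_JL).
\end{align*}
So the first term of the numerator increases by at least $\frac14\tr(P_JY)-2\tr(P_JL)$.

For the second term we use the rank of $Y$. By interlacing, $\lambda_i(L')\le\lambda_{i+r}(L)$ for $i\le N-r$. Hence
\[
\tr\min\{4L',4s\}-\tr\min\{4L,4s\}\le4sr .
\]
The increase of $\Phi$ is nonnegative, and the denominator of $\psi$ is at most $1$. Together with~\eqref{eq:traces}, the two estimates therefore give
\[
\Phi(B+A'')-\Phi(B)\ge\Xi:=\max\Big\{0,\ \frac{\tr(P_JL_{A''})}{72}-(2\cdot10^{-4}+4s)\,r\Big\}.
\]
By~\eqref{eq:mean} and $\Ex r=Z$,
\[
\Ex\Xi\ge\Big(\frac1{2304}-2\cdot10^{-4}-4s\Big)Z\ge2\cdot10^{-4}Z .
\]
By~\eqref{eq:traces}, $\Xi\le r$, so $\Ex\Xi^2\le Z^2+Z\le3Z^2$. The Paley--Zygmund inequality gives
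\[
\Pr\big[\Xi\ge10^{-4}Z\big]\ge\frac{(\Ex\Xi)^2}{4\,\Ex\Xi^2}\ge10^{-9}.
\]
Since $Z\ge m/2$, the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:alg}}

\textbf{The range of $t$.}
Consider the graph formed by all slots. If it has at least $k$ components, then $\lambda_k^{(p)}(G)=0$, and we return $K=0$, $\hat\lambda=0$ and empty cores. Otherwise, choose one vertex in each component. Every subset of $\cS_p$ of genus at least $k$ contains a vector that vanishes at the chosen vertices. This vector changes by at least $\vol(V)^{-1/p}/N$ across some slot. Also, $Q_p\le2^p\sum_e\vartheta_e/\min_v\mu_v$ on $\cS_p$. Hence $|\log\lambda_k^{(p)}(G)|$ is bounded by an explicit polynomial in the input length.

Put $t^*=c_p\lambda_k^{(p)}(G)/(\ln N)^p$, as in Lemma~\ref{lem:routed}. We can list polynomially many powers of two, one of which lies in $(t^*/2,t^*]$. We run Algorithm 1 for each of them and keep the successful run with the largest $t$. If all runs fail, we return the trivial output above.

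\textbf{A successful run gives a lower bound.}
Such a run returns $K\in\cK$ and $B$ with
\begin{equation}\label{eq:chain}
\frac t{6T}Q_p^B\le Q_p^K\le Q_p,\qquad\deg_B\le\tau\mu,\qquad\lambda_k(B)>s .
\end{equation}
By Lemma~\ref{lem:mazur}, $\hat\lambda\le\lambda_k^{(p)}(K)\le\lambda_k^{(p)}(G)$, where
\[
\hat\lambda=\frac t{6T}\cdot\begin{cases}s/2,&p\le2,\\(2/p)^p\tau^{1-p/2}s^{p/2},&p>2.\end{cases}
\]
Since $T,\tau=\Theta(\Lambda)$ and $s=\Theta(\Lambda^{-4})$, we have $\hat\lambda\ge c_p\,t\,\Lambda^{-\max\{5,\,5p/2\}}$.

\textbf{A run with $t\le t^*$ succeeds with probability at least $0.8$.}
By Lemma~\ref{lem:routed}, the graph $A^*$ required in Lemma~\ref{lem:progress} exists. The quantity $m$ starts at $N-k+1\le N$ and never increases. While $m\ge1$, each round multiplies it by at most $1-5\cdot10^{-5}$ with conditional probability at least $10^{-9}$. So $O(\log N)$ such rounds bring $m$ below $1$. If $C_0$ is large enough, they occur within $T$ rounds with probability at least $0.9$. Then $\Phi(B)>N-k$, and so $\lambda_k(B)>s$.

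Next fix a coordinate of $t\Gamma K(B)$. The graphs $A'$ contribute at most $T$ to it in total. Let $W$ be the total contribution of the sampled graphs $A^i/z_i$ before edges are deleted. Conditionally on the past, the contribution of one round is a sum of independent variables in $[0,1]$ with total mean at most $2$. Hence $\Ex\exp(W)\le\exp(2(\exp(1)-1)T)\le\exp(4T)$, and $\Pr[W>5T]\le\exp(-T)$. There are at most $4^\Lambda$ coordinates. So $tK(B)\in6T\cK$ with probability at least $0.9$.

\textbf{Conclusion.}
With probability at least $0.8$, the run that we keep has $t>t^*/2\ge c_p\Lambda^{-p}\lambda_k^{(p)}(G)$. This gives the stated ratio. For $p=1$, apply Lemma~\ref{lem:cores} to $B$. By~\eqref{eq:chain}, every minority set then satisfies
\[
\frac{\vol(\partial S)}{\vol(S)}\ge\frac t{6T}\cdot\frac{s^3}{2100\,\tau^2\Lambda^2}\ge c\Lambda^{-18}\lambda_k^{(1)}(G),
\]
as claimed. \qed

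\section{Proof of Theorem~\ref{thm:tight}}

Fix $d\ge1$, and let $D$ be the set of points of $\mathbb Z^d$ of Euclidean length at most $2\sqrt d$. It contains $\{-1,0,1\}^d$, and a volume comparison gives $|D|\le C^d$. Its convex hull contains the ball of radius $\sqrt d$, because each point of that ball lies in a unit lattice cube with all vertices in $D$.

Let $n$ be large in terms of $d$, and put $\omega=2\pi/n$. Let $G_0$ have vertex set $\mathbb Z_n^d$ and hyperedges $v+D$ for $v\in\mathbb Z_n^d$, with all vertex and hyperedge weights equal to $1$. Then $3^d\le\zeta\le C^d$.

\textbf{Clique expansions.}
The $2d$ vectors $\cos(\omega v_i)$ and $\sin(\omega v_i)$ have mean zero, and their squared norms sum to $dn^d$. For two vertices in a common hyperedge, their squared differences sum to at most $(4\sqrt d\,\omega)^2$. An expansion has total weight at most $n^d$. Hence $\sigma_2^{(2)}(G_0)\le16\omega^2$. This number is positive because $G_0$ is connected.

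\textbf{The hypergraph.}
We claim that, for large $n$, every $x$ of mean zero satisfies $Q_2(x)\ge d\omega^2\|x\|^2$. Suppose not, and normalize $x$ so that its Fourier coefficients satisfy $\sum_\xi|\hat x(\xi)|^2=n^{-d}\|x\|^2=1$, where $|\xi_i|\le n/2$.

The set $D$ contains $0$ and the coordinate vectors, and $|1-\exp(\mathrm{i}\omega\xi_i)|\ge4|\xi_i|/n$. Therefore $\sum_\xi\xi_i^2|\hat x(\xi)|^2\le\pi^2d/4$ for each $i$. Let $y$ be the convolution of $x$ with the product Fej\'er kernel, whose Fourier multiplier is $\prod_i(1-|\xi_i|/M)_+$. For a sufficiently large integer $M$, depending only on $d$, we have $\sum_\xi|\hat y(\xi)|^2\ge1/2$. For $n>2M$ the kernel is a probability measure. Since $Q_2$ is convex and invariant under translations of $\mathbb Z_n^d$, we get $Q_2(y)\le Q_2(x)<d\omega^2n^d$.

Write $y_v=Y(\omega v)$, where $Y$ is a trigonometric polynomial with no constant term and with degree less than $M$ in each variable. Its first and second derivatives are bounded in terms of $d$. By Taylor's theorem and the inclusion of the ball in the convex hull of $D$,
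\[
f_{v+D}(y)\ge2\sqrt d\,\omega\,|\nabla Y(\omega v)|-O_d(\omega^2).
\]
The average of $|\nabla Y(\omega v)|^2$ over $v$ is $\sum_\xi|\xi|^2|\hat y(\xi)|^2\ge1/2$. Hence $Q_2(y)\ge(2d-o(1))\omega^2n^d$ as $n\to\infty$. This contradiction proves the claim.

\textbf{General $k$.}
Obtain $G$ from $G_0$ by adding $k-2$ isolated vertices of weight $1$. Then $\sigma_k^{(2)}(G)=\sigma_2^{(2)}(G_0)$. Every set of genus at least $k$ contains a vector that vanishes on the new vertices and has mean zero on $G_0$. By the claim,
\[
\lambda_k^{(2)}(G)\ge d\omega^2\ge\frac d{16}\,\sigma_k^{(2)}(G)\ge c\ln\zeta\cdot\sigma_k^{(2)}(G).
\]
Since $d$ is arbitrary, $\zeta$ can be arbitrarily large. \qed

\end{document}
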